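# Multiple Optimal Arms Divide the Best-of-Both-Worlds Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit algorithms that are optimal for both stochastic and adversarial losses when many arms are optimal. Recent work shows that such algorithms can tolerate ties, with regret bounds that stay the same or grow as optimal arms are added. We show that ties can be exploited in both worlds at once. Given an integer $m$, our algorithm has regret $O(\sqrt{KT/m})$ against the $m$-th best of $K$ arms on every oblivious loss sequence. On every stochastic instance with at least $m$ optimal arms, its regret is $O(\frac1m\sum_{i:\Delta_i>0}\frac{\log T}{\Delta_i})$ plus a term independent of $T$. The method extends to infinitely many arms. There we determine the optimal coefficient of $\log T$, instance by instance and up to a universal constant, and find that it involves the entropy of the gaps.

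## 1 Introduction

In the multi-armed bandit problem, a learner pulls one of $K$ arms in each of $T$ rounds and sees only the loss of that arm. For i.i.d. losses, the optimal regret has order $\sum_{i:\Delta_i>0}\log T/\Delta_i$, where $\Delta_i$ is the sub-optimality gap of arm $i$ (Lai and Robbins, 1985). For adversarial losses it has order $\sqrt{KT}$ (Auer et al., 2002; Audibert and Bubeck, 2009). An algorithm that attains both rates without knowing the setting has a *best-of-both-worlds* (BOBW) guarantee.

Zimmert and Seldin (2021) obtained this guarantee with Tsallis-INF, assuming a unique optimal arm. Ito (2021) removed the assumption. Jin, Liu and Luo (2023) removed it for a broad family of regularizers, at an extra cost of order $|U|\log T/\Delta_{\min}$, where $U$ is the set of optimal arms. In these analyses, ties are an obstacle.

Yet ties should make learning easier, because the learner needs to find only one optimal arm. Purely stochastic algorithms do profit from them (Zhu and Nowak, 2020; de Heide et al., 2021). We ask whether this gain survives the requirement of adversarial robustness. The adversarial benchmark corresponding to $m$ optimal arms is the $m$-th best arm in hindsight. It is the usual benchmark whenever $m$ arms tie for first place.

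The obvious approach is to run Tsallis-INF on a subsample of about $(K/m)\log T$ arms. This overshoots the stochastic rate in the abstract by a factor of $\min\{m,\log T\}$, so it gains nothing as $T\to\infty$. The difficulty is not specific to subsampling. A guarantee of $O(\sqrt T)$ regret against one particular arm already forces $\Omega(\log T/\Delta_i^2)$ pulls of it. The adversarial guarantee must therefore come from the $m$ good arms collectively.

We answer the question affirmatively (see Table 1).

- **Finitely many arms.** One algorithm has adversarial regret $O(\sqrt{KT/m})$ and stochastic regret $O(\frac1m\sum_{i:\Delta_i>0}\frac{\log T}{\Delta_i})$ plus a term independent of $T$. The first rate is minimax optimal. The second is optimal unless fewer than $m$ arms dominate the sum.

- **Infinitely many arms.** The adversarial regret against the $\varepsilon$-quantile is $O(\sqrt{T/\varepsilon})$. If at least a fraction $\varepsilon$ of the arms is optimal, the stochastic regret is asymptotically $O(H_{\rm ent}\log T/\varepsilon)$, where $H_{\rm ent}$ is an entropy-weighted mean inverse gap. Since $H_{\rm ent}=O(1/\Delta_{\min})$, this removes from the leading term the factor $\log(1/\Delta_{\min})$ that separates the bounds of de Heide et al. (2021).

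- **A matching lower bound.** The coefficient $H_{\rm ent}/\varepsilon$ is necessary on every Bernoulli instance with means in $[\frac14,\frac34]$ and optimal fraction at least $2\varepsilon$, even without an adversarial requirement. To our knowledge, this characterization is new for purely stochastic algorithms as well.

**Table 1.** Orders of the leading terms. The first two rows compete with the best arm and do not use $m$.

| Arms | Result | Adversarial | Stochastic |
|---|---|---|---|
| $K$ | Ito (2021) | $\sqrt{KT}$ | $\sum_i\frac{\log T}{\Delta_i}$ |
| $K$ | Jin, Liu and Luo (2023) | $\tilde O(\sqrt{KT})$ | $\sum_i\frac{\log T}{\Delta_i}+\frac{\lvert U\rvert\log T}{\Delta_{\min}}$ |
| $K$ | Theorem 3.2 | $\sqrt{KT/m}$ | $\frac1m\sum_i\frac{\log T}{\Delta_i}$ |
| $\infty$ | de Heide et al. (2021) | none | $\frac{\log(1/\Delta_{\min})\log T}{\varepsilon\Delta_{\min}}$ |
| $\infty$ | Theorem 3.3 | $\sqrt{T/\varepsilon}$ | $\frac{H_{\rm ent}\log T}{\varepsilon}$ |

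**Techniques.** For each dyadic level $s$, we draw $O(1/\varepsilon)$ fresh arms and compare them with a reference strategy. An arm raises an alarm if it gains about $s$ on the reference. It is discarded for good if it falls behind by a large multiple of $s$. A sub-optimal arm then costs about $1/\Delta$ in total, and the factor $\log T$ comes from the number of levels.

An adversary can get the low levels discarded by letting the good arms fall behind. To win, however, those arms must come back, and a higher level is likely to catch them halfway. The resulting negative regret pays for the cases in which they are missed. A counting argument on ladder points shows that catching a comeback requires no extra logarithmic factor.

**Related work.** Testing for non-stochastic behavior and then switching algorithms goes back to Bubeck and Slivkins (2012). Paying for missed detections with negative regret is an idea of Auer and Chiang (2016). Auer, Gajane and Ortner (2019) use random checks at several scales, and Zhang (2026) exploits negative regret against oblivious adversaries. The quantile benchmark is from Chaudhuri, Freund and Hsu (2009). Minimax regret with multiple optimal arms is studied by Zhu and Nowak (2020), Ji et al. (2026), and the preprint arXiv:2612.40129.

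Our stochastic subroutine is the subsampled UCB of de Heide et al. (2021) with different confidence widths. The adversarial subroutine combines unequal regret budgets (Lattimore, 2015) with tracking on a clipped simplex (Herbster and Warmuth, 2001). The alarm is a randomly started version of Page's (1954) test. Gap entropy comes from best-arm identification (Chen and Li, 2016), and our lower bound adapts the disjoint-window argument of Chen, Li and Qiao (2017).

## 2 Preliminaries

The set of arms carries a probability measure $\nu$. The learner knows $T\ge2$ and a number $\varepsilon\in(0,1]$. In round $t$ it pulls an arm $i^t$ and observes $\ell^t(i^t)\in[0,1]$. We consider two models.

- In the *finite model*, $\nu$ is uniform on $K\ge2$ arms and $\varepsilon=m/K$.
- In the *reservoir model*, $\nu$ is atomless. The learner pulls either a fresh draw from $\nu$ or an earlier draw, and learns about arms only through their losses.

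For a distribution $q$ on arms, $\ell^t(q)$ denotes the average of $\ell^t$ under $q$, and similarly for other functions.

**Adversarial setting versus stochastic setting.** In the adversarial setting, the measurable functions $\ell^1,\dots,\ell^T$ are fixed in advance. With $L_t=\sum_{u\le t}\ell^u$, define
$$L^\varepsilon=\inf\{y:\nu(L_T\le y)\ge\varepsilon\},\qquad \mathrm{Reg}^T_\varepsilon=\mathbb E\sum_{t=1}^T\ell^t(i^t)-L^\varepsilon .$$
In the finite model, $L^\varepsilon$ is the total loss of the $m$-th best arm.

Obliviousness is needed here. Suppose half of a reservoir has loss $0$ and half has loss $1$. An adaptive adversary that raises the loss of each arm to $1$ after its first pull forces regret $T/2$ for every $\varepsilon\le1/2$.

In the stochastic setting, the functions $\ell^t$ are i.i.d. with mean $\mu$, whose minimum is $\mu^\star$. Let $\Delta(a)=\mu(a)-\mu^\star$, $U=\{\Delta=0\}$ and $V=\{\Delta>0\}$. The regret is $\mathrm{Reg}^T=\mathbb E\sum_t\Delta(i^t)$.

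**Multiplicity assumption.** In the stochastic setting we assume $\nu(U)\ge\varepsilon$, $\nu(V)>0$ and $\Delta_{\min}=\inf_V\Delta>0$. The *scale* of $a\in V$ is $k(a)=\lfloor\log_2(1/\Delta(a))\rfloor$. Put
$$H_k=\int_{\{a\in V:\,k(a)=k\}}\frac{d\nu}{\Delta},\qquad H=\sum_kH_k,\qquad H_{\rm ent}=\sum_kH_k\log\frac{eH}{H_k}.$$

## 3 Algorithms and Results

Let $c_0$ be a sufficiently large absolute constant, and set
$$n=\lceil128/\varepsilon\rceil,\quad J=\lceil c_0\log T\rceil,\quad s_1=\sqrt{nT},\quad s_2=J^6s_1,\quad s_3=J^7s_1 .$$
Let $T_1$ be the largest power of two not exceeding $T/J^6$, and let $T_2=T$. *Phase 1* is $[1,T_1]$ and *phase 2* is $(T_1,T]$. We describe the components first and assemble them in Algorithm 1.

**Weights.** A sequence $(w_k)_{k\ge0}$ is *admissible* if
$$1\le w_k\le k+2,\qquad |w_{k+1}-w_k|\le1,\qquad \sum_ke^{-w_k}\le1 .$$
The input includes an admissible sequence $w(a)$ for each arm. A small $w_k(a)$ expresses a guess that $a$ has scale $k$. Summing geometric series shows that every probability vector $\delta$ gives admissible weights
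$$w_k=2+\min\Big\{k,\ \min_j\big(|k-j|+\log(1/\delta_j)\big)\Big\}.\tag{1}$$

**Base learners.** Draw a *pool* $P$ and a *list* $Q$, each consisting of $nJ$ independent samples from $\nu$. Repeated draws count as distinct arms.

UCB runs on $P$ and recommends the arm $r^t$ of smallest index. An arm with $N\ge1$ observations and empirical mean $\hat\mu$ has index $\hat\mu-2\sqrt{w_k(a)/N}$, where $k=\lceil\log_4N\rceil$. An unobserved arm has index $-\infty$.

$\mathrm{OMD}(\tau)$ is mirror descent with horizon $\tau$ on a subset of $P\cup Q$. Each arm $i$ has a *budget* $b_i$. Cut $Q$ into $J$ consecutive batches of size $n$. Arms in batch $j$ have budget $\min\{2^j,J\}\sqrt{n\tau}$, and arms in $P$ have budget $J\sqrt{n\tau}$. The regularizer is $\sum_i\phi_i(p_i)$, where
$$1/\phi_i''(x)=x^{3/2}/\sqrt\tau+x/b_i .$$
The domain is the simplex restricted to $p_i\ge\tau^{-2}$. Arm $i$ starts with mass $\tau/b_i^2$, and the leftover mass goes to the first arm. The update uses the importance-weighted loss estimate plus $b_i/\tau$ in coordinate $i$.

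We write $q^t$ for the distribution proposed by the base learner that is active in round $t$.

**Reference.** Split time into the epochs $\{1\},(1,2],(2,4],\dots,(T_1/2,T_1],(T_1,T]$. The *reference* $\rho^t$ is the empirical distribution of UCB's recommendations in the previous epoch. In round $1$ it is the point mass at $r^1$.

**Samplers.** A *sampler* compares an arm with the reference. It has a type $f\in\{1,2\}$ and is scheduled for one or both phases. Each round gets one *owner*, independently of everything else. A scheduled sampler of type $f$ is the owner with probability
$$\pi_f=J^2T_f/s_f^2 .$$
The remaining probability goes to the base learner, which plays $q^t$ and is updated only in its own rounds.

Each round also has a uniform sign $\sigma^t$ and a draw $z^t\sim\rho^t$. If a sampler owns the round and chooses to *use* it, the learner plays $z^t$ when $\sigma^t=1$ and the sampler's arm otherwise. The sampler's *score* is $\sigma^t$ times the observed loss. If the sampler does not use its round, the learner plays $z^t$.

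**Monitors and guards.** A *monitor* with arm $a$, level $s$ and type $f$ consists of two samplers with independent private coins.

- The *probe* is initially idle. When idle, it starts a run at an owned round with probability $1/(\pi_fs)$. A run uses that round and the subsequent owned rounds, adding up the scores. It ends when the sum is negative, and it raises an *alarm* when the sum reaches $\pi_fs$.
- The *test* works in the windows $(2^ks,2^{k+1}s]$, $k\ge0$. In window $k$ it uses each owned round with probability $w_k(a)2^k/(\pi_fs)$. It *discards* $a$ as soon as its scores in that window sum to at most $-100w_k(a)2^k$. After a discard, neither sampler uses another round.

*Guard $f$* is a sampler of type $f$, scheduled in phase $f$, whose arm is a fresh draw from $q^t$. It uses all its rounds and raises an alarm when its total score reaches $\pi_fs_f$ in absolute value.

> **Algorithm 1.** Input: $\varepsilon$, $T$, admissible weights.
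>
> 0. If $T<nJ^{28}$, run $\mathrm{OMD}(T)$ on the arms of $Q$ with budget at most $T$ (playing arbitrarily if there are none), and skip the other steps.
> 1. For $f=1,2$, create *family $f$*. For each level $s\in\{s_f,2s_f,\dots,2^{J-1}s_f\}$, it has $n$ monitors of type $f$, with fresh arms from $\nu$, scheduled on $[1,T_f]$.
> 2. Give each arm of $Q$ a monitor of type $2$ and level $s_3$, scheduled in phase 1. Create both guards.
> 3. Until the first alarm, the base learner is UCB in phase 1. In phase 2 it is $\mathrm{OMD}(T)$ on the undiscarded arms of $Q$, or $\rho^t$ if there are none.
> 4. After the first alarm, remove all samplers. Run a fresh $\mathrm{OMD}(T_1)$ on $P\cup Q$ for what remains of phase 1, and a fresh $\mathrm{OMD}(T)$ on $P\cup Q$ for what remains of phase 2.

When $T\ge nJ^{28}$, we have $T_1\ge4s_3$ and $\pi_fs_f\ge J^2$, and all the probabilities above are at most one. Samplers own a round with total probability at most $1/2$ in phase 1 and at most $J^{-6}$ in phase 2.

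**Main results.** The first theorem applies to both models. Let $H_w=\int_Vw_{k(a)}(a)\Delta(a)^{-1}d\nu(a)$.

**Theorem 3.1.** *For any admissible weights, Algorithm 1 has $\mathrm{Reg}^T_\varepsilon=O(\sqrt{T/\varepsilon})$ in the adversarial setting. In the stochastic setting,*
$$\mathrm{Reg}^T=O\left(\frac{H_w\log T}{\varepsilon}+\frac{\log^{14}(e/(\varepsilon\Delta_{\min}))}{\varepsilon\Delta_{\min}}\right),$$
*and the second term can be replaced by $1$ when $T\ge nJ^{28}/\Delta_{\min}^2$.*

Taking $\delta_j\propto(j+1)^{-2}$ in (1) gives $w_{k(a)}=O(\log\log(4/\Delta(a)))$ without any knowledge of the gaps. Because the adversarial bound holds for all weights, better weights can safely be learned in a short warm-up.

**Theorem 3.2.** *In the finite model, Algorithm 1 with the warm-up of Appendix A.4 has $\mathrm{Reg}^T_\varepsilon=O(\sqrt{KT/m})$. On every stochastic instance with $|U|\ge m$,*
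$$\mathrm{Reg}^T=O\left(\frac1m\sum_{i\in V}\frac{\log T}{\Delta_i}+\frac{K\log^{14}(eK/\Delta_{\min})}{\Delta_{\min}}\right).$$

In a reservoir, the warm-up learns the distribution of the gaps instead of the gap of each arm.

**Theorem 3.3.** *In the reservoir model, Algorithm 1 with the warm-up of Appendix A.4 has $\mathrm{Reg}^T_\varepsilon=O(\sqrt{T/\varepsilon})$. On every stochastic instance,*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}^T}{\log T}=O\Big(\frac{H_{\rm ent}}{\varepsilon}\Big)=O\Big(\frac1{\varepsilon\Delta_{\min}}\Big).$$

**Lower bounds.** The adversarial rate is optimal for $\varepsilon\le1/2$ and $T\ge1/\varepsilon$. To see this, split the arms into $\lfloor1/\varepsilon\rfloor$ groups of identical arms, each of mass at least $\varepsilon$, and apply the $\Omega(\sqrt{KT})$ bound of Auer et al. (2002) to the groups. The next theorem covers the stochastic rates.

**Theorem 3.4.** *Suppose an algorithm has regret $O(\sqrt T)$ on each Bernoulli instance with $\nu(U)\ge\varepsilon$. Fix such an instance with means in $[\frac14,\frac34]$. The following hold for a universal $c>0$.*

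*(a) In the finite model, $\liminf\mathrm{Reg}^T/\log T\ge\frac cm\sum_{i\in V'}1/\Delta_i$, where $V'$ is $V$ without its $m-1$ arms of smallest gap.*

*(b) In the reservoir model, if $\nu(U)\ge2\varepsilon$, then $\liminf\mathrm{Reg}^T/\log T\ge cH_{\rm ent}/\varepsilon$.*

Part (a) with $m=1$ shows that the gain requires prior knowledge of multiplicity. Part (b) separates the two models. If scales $2,\dots,\bar k$ have mass proportional to $2^{-k}$, then $H_{\rm ent}/H$ has order $\log\log(1/\Delta_{\min})$. The finite-arm coefficient $H/\varepsilon$ is then unattainable.

## 4 Analysis

This section proves the adversarial part of Theorem 3.1, using three lemmas proved in the appendix. Until the last step, assume $T\ge nJ^{28}$. Let $\vartheta$ be the round of the first alarm, or $T$ if there is none. Write $\mu^t=\ell^t$ in the adversarial setting and $\mu^t=\mu$ in the stochastic setting.

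For the analysis, UCB, the reference and all monitors continue after $\vartheta$ as if they had not been interrupted. Let $\mathcal F$ be generated by the loss functions, $P$, the owners, the signs and the draws $z^t$. Then $\mathcal F$ determines the reference and is independent of the monitored arms and the private coins. The *deficit* of arm $a$ is
$$G_t(a)=\sum_{u\le t}\big(\mu^u(a)-\mu^u(\rho^u)\big),\qquad G_0(a)=0 .$$
We call a term *negligible* if its absolute value has expectation $O(1)$.

**Lemma 4.1.** *Fix a comparator sequence with $r$ switches whose arms have budget at most $b$. The expected regret of $\mathrm{OMD}(\tau)$ against it, up to any stopping time at most $\tau$, is $O(b(1+r\log\tau))$.*

**Lemma 4.2.** *There is an event $\mathcal E$ of probability $1-O(T^{-2})$, determined by $\mathcal F$ and the monitored arms, with the following property. Conditionally on $\mathcal F$ and these arms, the monitors are independent, and on $\mathcal E$ each monitor $(a,s)$ satisfies:*

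*(a) If $\max_{t\le v}G_t(a)\le100s$ and $\max_{t\le v}G_t(a)-G_v(a)\ge5s$ at a scheduled time $v$, it raises an alarm by time $v$ with probability at least $1/4$.*

*(b) If $G_t(a)\le100s$ throughout its schedule, then with probability at least $1/4$ it raises an alarm or never discards $a$.*

*(c) It raises an alarm at time $t$ only if $G_u(a)-G_t(a)\ge s$ for some $u<t$.*

*(d) Suppose $G_v(a)-G_u(a)\ge\Delta(v-u)-s$ for all $u<v$ up to the end of its schedule, where $\Delta\le1$. If $2^k\Delta\ge500$, it completes window $k$ without discarding with probability at most $\exp(-4^k\Delta^2/144)$.*

For a monitor, let $C=\sum_{k\le k'}w_k(a)2^k$, where $k'$ is the last window it enters ($k'=0$ if it enters none).

**Lemma 4.3.** *There are numbers $\gamma_t\in[0,1]$, constant within each phase and at most $J^{-6}$ in phase 2, such that*
$$\mathbb E\sum_t\ell^t(i^t)\le\underbrace{\mathbb E\sum_t\mu^t(q^t)}_{\text{base learners}}+\underbrace{\mathbb E\sum_{t\le\vartheta}\gamma_t\big(\mu^t(\rho^t)-\mu^t(q^t)\big)}_{\text{reference}}+\underbrace{O\Big(\mathbb E\sum_{\rm monitors}C\Big)}_{\text{monitoring}}.\tag{2}$$
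*We always have $\sum_{\rm monitors}C=O(s_1)$. In the stochastic setting, monitors of optimal arms may be omitted from (2).*

*Moreover, the following holds with probability $1-O(T^{-2})$. For each $t\le\vartheta$ in phase $f$, the sum of $\mu^u(q^u)-\mu^u(\rho^u)$ over the rounds $u\le t$ of that phase has absolute value at most $3s_f$. If guard $f$ raises an alarm at $t$, this absolute value exceeds $s_f$.*

The last two terms of (2) are therefore $O(s_1)$. It remains to bound the loss of the base learners.

**Arms that fall behind.** The key lemma says that large deficits of the good arms turn into negative regret.

**Lemma 4.4.** *In the adversarial setting, fix $f\in\{1,2\}$ and an $\mathcal F$-measurable set $S$ with $\nu(S)\ge\varepsilon/8$. Let $d$ be a median of $D(a)=\max_{0\le t\le T_f}G_t(a)$ under $\nu_S=\nu(\cdot\mid S)$. Up to a negligible term,*
$$\mathbb E\Big[\sum_{t\le T_f}\ell^t(q^t)\,\Big|\,\mathcal F\Big]\le\sup_{a\in S}L_{T_f}(a)+O(s_f)-\frac d8 ,$$
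*where the hidden constant does not depend on $c_0$.*

*Proof.* Define
$$F_t(a)=\max_{t\le u\le T_f}G_u(a),\qquad Y_t=\inf\{y:\nu_S(-F_t\le y)\ge1/8\}.$$
Then $Y_0\le-d\le0$ and $0\le Y_t-Y_{t-1}\le1$. Let $\vartheta_f$ be the time of the first alarm in family $f$, or $T_f$ if there is none, and put $Y=Y_{\vartheta_f}$.

*Reduction to $Y$.* The set $\{a\in S:-F_{\vartheta_f}(a)\le Y\}$ is independent of $Q$ and has mass at least $\varepsilon/64$. Except with probability $e^{-2J}$, it contains some $a\in Q$. Choose $u\in[\vartheta_f,T_f]$ with $-G_u(a)\le Y$. Following the reference through round $u$ and then playing $a$ has total loss
$$L_{T_f}(a)-G_u(a)\le L_{T_f}(a)+Y .$$
Up to time $\min\{\vartheta,T_f\}\le u$, the base learners are within $O(s_f)$ of the reference by Lemma 4.3. After that time, replace the reference on each remaining piece of an epoch by the best pool arm on that piece. This gives a comparator with at most $J$ switches and no larger loss. It does not depend on the draws of the OMD runs after the alarm. By Lemma 4.1, those runs have regret $O(J^3\sqrt{nT_f})=O(s_f)$ against it.

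It therefore suffices to show $\mathbb E[Y\mid\mathcal F]\le22s_f-d/8$ up to a negligible term. The failure probabilities below are conditional on $\mathcal F$ and intersected with $\mathcal E$.

*Positive part.* Let $s^\star$ be the smallest level in family $f$ that is at least $d/100$. Fix $j\ge0$, and suppose $Y_t$ first exceeds $5\cdot2^js^\star$ at time $t$. Then more than $7/8$ of $S$ has $G_t<-5\cdot2^js^\star$. Thus at least $3/8$ of $S$ has both this property and $D\le d$.

These arms satisfy the hypothesis of Lemma 4.2(a) at time $t$ for all $j+1$ levels $s^\star,\dots,2^js^\star$. The monitors' arms are independent draws and $n\nu(S)\ge16$. So $\vartheta_f>t$ has probability at most
$$\exp\big(-\tfrac14\cdot\tfrac38\cdot16(j+1)\big)\le4^{-(j+1)} .$$
If $\vartheta_f\le t$, then $Y\le5\cdot2^js^\star+1\le6\cdot2^js^\star$. Summing the tail over $j$ gives $\mathbb E[Y_+\mid\mathcal F]\le9s^\star$. If $d<100s_f$, then $s^\star=s_f$ and we are done.

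*Negative part.* Now let $d\ge100s_f$, so that $s^\star\le d/50$. Suppose $Y_t$ first exceeds $-d/2$ at time $t$. At least $3/8$ of $S$ has both $F_t<d/2$ and $D\ge d$. Such an arm attained its deficit $D(a)$ before time $t$ and has since recovered at least $D(a)/2$.

This arm satisfies the hypothesis of Lemma 4.2(a) at the smallest level that is at least $D(a)/100$. That level depends on the arm, but the eligible masses add up over levels to at least $\frac38\nu(S)$. So $\vartheta_f>t$ again has probability at most $1/4$. Whether or not such a $t$ exists, $Y\le-d/2+1$ with probability at least $3/4$. Hence
$$\mathbb E[Y\mid\mathcal F]\le\frac{9d}{50}-\frac34\Big(\frac d2-1\Big)\le-\frac d8 .\qquad\square$$

**Arms that stay close.** Call an arm of $Q$ *kept* if its monitor raises an alarm or never discards it. A kept arm belongs to every OMD run, because an alarm in phase 1 makes all runs use $P\cup Q$.

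Let $A$ be an $\mathcal F$-measurable set with $\nu(A)\ge\varepsilon/8$ on which $\max_{t\le T_1}G_t\le100s_3$. Let $b(A)$ be the budget, for horizon $T$, of the first kept arm in $A$, and set $b(A)=T$ if there is none. By Lemma 4.2(b), the first $j$ batches contain no such arm with probability at most $e^{-4j}$. Up to a negligible term,
$$\mathbb E[b(A)\mid\mathcal F]=O(s_1).\tag{3}$$

**Adversarial regret.** We prove the stronger bound
$$\mathbb E\sum_t\ell^t(i^t)\le L^{\varepsilon/2}+O(s_1).\tag{4}$$
Let $S=\{L_T\le L^{\varepsilon/2}\}$ and $S'=\{a\in S:\max_{t\le T_1}G_t(a)\le100s_3\}$. The set $S'$ is determined by the phase-1 part of $\mathcal F$.

*Case 1: $\nu(S')<\nu(S)/2$.* Apply Lemma 4.4 to $S$ with $f=2$. Its median is at least $100Js_2$, which outweighs the $O(s_2)$ term when $c_0$ is large.

*Case 2: $\nu(S')\ge\nu(S)/2$.* Let $y$ be a median of $L_T-L_{T_1}$ on $S'$. Let $S_-$ and $S_+$ be the subsets of $S'$ on which this quantity is at most $y$ and at least $y$, respectively. Both have mass at least $\varepsilon/8$.

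On $S_+$ we have $L_{T_1}\le L^{\varepsilon/2}-y$. Lemma 4.4 with $f=1$ therefore bounds the base learners' loss in phase 1 by $L^{\varepsilon/2}-y+O(s_1)$.

For phase 2, condition on all phase-1 randomness and compare with the first kept arm in $S_-$. There are at most two OMD runs. Before the alarm, OMD owns each round independently with a fixed probability at least $1/2$. Passing from its own rounds to all rounds thus at most doubles the bound of Lemma 4.1. The loss in phase 2 is at most $y+O(b(S_-))$, and (3) applies.

Together with (2), the two cases give (4).

Finally, suppose $T<nJ^{28}$. The first arm of $Q$ in $S$ lies beyond batch $j$ with probability at most $e^{-64j}$. If its budget is at most $T$, use Lemma 4.1, and otherwise bound the regret by $T$. This again gives (4). $\square$

## 5 Conclusions

Multiple optimal arms divide the logarithmic regret, and this gain is compatible with the optimal adversarial rate. With infinitely many arms, the best coefficient is governed by the gap entropy, and robustness changes it by at most a constant factor.

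The algorithm needs the horizon, its constants are large, and we prove no gap-dependent bound for corrupted losses. Open questions include (1) removing the additive term in Theorem 3.1; (2) finding an anytime version; (3) interpolating between the two worlds under corruption; and (4) deciding whether a single FTRL procedure can attain the same rates.

## Appendix A. Proofs of the Upper Bounds

We use the following inequality of Freedman (1975). A martingale started at zero, with increments bounded by $c$ and predictable variation at most $v$, ever reaches $x>0$ with probability at most $\exp(-x^2/(2v+2cx/3))$.

### A.1 Proof of Lemma 4.2

Consider a probe or test of type $f$, and write $\pi=\pi_f$. Let $W_t$ be the total score it would collect by using all its rounds up to time $t$. This process does not depend on the private coins.

The martingale $W_t+\pi G_t(a)/2$ has increments bounded by $2$ and predictable variation at most $\pi T_f$. Also $\pi s_f^2/T_f=J^2$ and $\pi s_f\ge J^2$. By Freedman's inequality and a union bound, with probability $1-O(T^{-2})$ every probe and test satisfies
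$$|2W_t/\pi+G_t(a)|\le s_f/2\quad\text{at all scheduled times},\tag{5}$$
and owns at most $2\pi t$ of the rounds up to $t$, for every $t\ge s_f$. Call this event $\mathcal E$. Since $s\ge s_f$, part (c) follows from (5).

*The test.* In window $k$, the sum of used scores is a sum of conditionally independent terms with total variance at most $4w_k4^k$. If the deficit has increased by $g$ since the window began, (5) shows that the conditional mean of this sum is within $w_k2^k/2$ of $-w_k2^kg/(2s)$.

While $g\le106s$, a discard requires a deviation of at least $46w_k2^k$. By Freedman's inequality, this has probability at most $e^{-50w_k}$. Summing over windows, the test survives with probability at least $1/2$ for as long as all deficit increases are at most $106s$.

Under the hypothesis of (d), a complete window has $g\ge(2^k\Delta-2)s$. Avoiding a discard then requires a deviation of at least $w_k4^k\Delta/4$. Freedman's inequality gives (d).

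*The probe.* For (a), we may take $v$ to be the first time at which the deficit is at least $5s$ below its running maximum. Until then it stays in $[-6s,100s]$, so the test survives with probability at least $1/2$. By (5), $W_v-W_u\ge2B$ for some $u<v$, where $B=\pi s$.

For $j=0,\dots,\lfloor B\rfloor$, let $t_j-1$ be the last time in $[u,v]$ at which $W\le W_u+j$. Since $W$ increases by at most one per round, the times $t_j$ are distinct. Since it increases at $t_j$, the probe owns that round. Moreover,
$$W_t>W_{t_j-1}\quad(t_j\le t\le v),\qquad W_v-W_{t_j-1}\ge B .$$
A run that starts at $t_j$, or is already in progress then, therefore raises an alarm by time $v$ unless the test discards the arm.

At least one of the starting coins at these times succeeds with probability at least $1-(1-1/B)^B>1/2$. The coins are independent of the test, which proves (a).

For (b), either (a) applies at some time, or the deficit stays in $[-5s,100s]$ and the test survives with probability at least $1/2$. $\square$

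### A.2 Proof of Lemma 4.3

Let $\gamma_t$ be the total ownership probability of the probes and tests, plus half that of the guard. If no monitor used round $t\le\vartheta$, its conditional expected loss would be $(1-\gamma_t)\mu^t(q^t)+\gamma_t\mu^t(\rho^t)$.

A probe or test that would use the round adds $\frac{\pi_f}2(\mu^t(a)-\mu^t(\rho^t))$. This equals minus its conditional expected score. It is nonpositive for an optimal arm in the stochastic setting.

A test's scores in window $k$ sum to at least $-100w_k2^k-1$. Each run of a probe has total score at least $-1$. Runs start with conditional probability at most $1/s$ per round, during at most $2^{k'+1}s$ rounds. A monitor therefore adds $O(\mathbb EC)$, which proves (2).

There are $3nJ$ monitors, and each has $C=O(JT_f/s_f)=O(J^{-5}\sqrt{T/n})$. Their sum is $O(s_1)$.

The argument for (5) also applies to the guards, with $q^t$ in place of $a$. The remaining claims follow because a guard raises its alarm when $|2W_t/\pi_f|$ first reaches $2s_f$, with overshoot at most $2/\pi_f\le s_f/2$. $\square$

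### A.3 Stochastic Regret

First suppose $T<nJ^{28}/\Delta_{\min}^2$. Then $J=O(\log(e/(\varepsilon\Delta_{\min})))$ and $s_1\le nJ^{14}/\Delta_{\min}$, so it suffices to prove $\mathrm{Reg}^T=O(s_1)$. Let $Z$ be the $\nu_U$-average of $|L_T-\mu^\star T|$. By Markov's inequality, $L^{\varepsilon/2}\le\mu^\star T+2Z$. Since $\mathbb EZ\le\sqrt T/2$, the claim follows from (4), applied conditionally on the losses.

Now suppose $T\ge nJ^{28}/\Delta_{\min}^2$. Let $R=\sum_{t\le T_1}\Delta(r^t)$, which is $\mathcal F$-measurable. Lemma C.1 and Markov's inequality give
$$\mathbb ER=O(nJH_w+1),\qquad s_1\Pr(R>s_1/6)\le6\,\mathbb ER.\tag{6}$$
By the definition of the reference,
$$\sum_{t\le T_1}\Delta(\rho^t)\le2R,\qquad\sum_{t\le T}\Delta(\rho^t)\le5J^6R.\tag{7}$$
We subtract $\mu^\star T$ from (2) and bound its three terms.

*Reference.* By (7), this term is $O(\mathbb ER)$.

*Monitoring.* On $\{R\le s_1/6\}$, the bounds (7) verify the hypothesis of Lemma 4.2(d) with $\Delta=\Delta(a)$. That bound applies to all $k\ge k(a)+10$. Since $w_k\le w_{k(a)}+|k-k(a)|$, summing over windows shows that a sub-optimal arm's monitor has expected $C$ of order $w_{k(a)}(a)/\Delta(a)$ on this event and $\mathcal E$. These contributions total $O(nJH_w)$. Off these events, use $\sum C=O(s_1)$ and (6).

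*Base learners.* UCB contributes at most $\mathbb ER$. For the OMD runs, let $R'=\sum_{t\le\min\{\vartheta,T_1\}}\Delta(r^t)\le R$. This quantity is known before any OMD run begins.

If $R'>s_1/6$, apply Lemma 4.1 to each run, comparing with the first optimal arm of $Q$ available to it. Optimal arms have nonpositive deficits, so (3) applies to $U$. The contribution is $O(\mathbb E[b(U)\mathbf 1\{R>s_1/6\}])=O(\mathbb ER+1)$.

If $R'\le s_1/6$, the following statements hold outside an event of probability $O(T^{-2})$.

1. The reference has regret at most $2R'$ up to time $\min\{\vartheta,T_1\}$. By Lemmas 4.2(c) and 4.3, there is no alarm in phase 1. Hence $R=R'$.
2. The monitors of $Q$ have a complete window with $2^k\ge T_1/(4s_3)\ge J/(8\Delta_{\min})$. By Lemma 4.2(d), they discard every sub-optimal arm. By Lemma 4.2(b), some optimal arm is kept.
3. The base learner in phase 2 thus plays only optimal arms. By (7) and Lemmas 4.2(c) and 4.3, there is no alarm in phase 2.

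In this case OMD has no regret. Altogether, $\mathrm{Reg}^T=O(nJH_w+1)$, which completes the proof of Theorem 3.1. $\square$

### A.4 Learning the Weights

Both warm-ups last at most $\sqrt T$ rounds. Losses are nonnegative, so they add at most $\sqrt T$ to the adversarial regret. We apply Theorem 3.1 to the remaining rounds, conditionally on the warm-up.

**Proof of Theorem 3.2.** Run successive elimination (Even-Dar et al., 2006) for $T_0=\lfloor T^{1/(2m)}\rfloor$ rounds. After $N$ sweeps over the active arms, put $\eta_N=\sqrt{2\log T_0/N}$. Eliminate arm $i$ if its empirical gap $\hat\Delta_i$ to the best active arm is at least $4\eta_N$. For an eliminated arm, use (1) with $\delta$ concentrated on the scale of $\hat\Delta_i$ at elimination. For the other arms, use $w_k=k+2$.

By Hoeffding's inequality, all empirical means are within $\eta_N$ of their expectations, except with probability $2T_0^{-2}$. On this event no optimal arm is eliminated, and $|\hat\Delta_i-\Delta_i|\le2\eta_N$. A sub-optimal arm is eliminated once $\eta_N\le\Delta_i/6$. Its estimated scale is then off by at most one, so $w_{k(i)}(i)\le3$. The warm-up has expected regret $O(K+\sum_{i\in V}\log T_0/\Delta_i)$.

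If $T_0\ge K(1+72\log T_0/\Delta_{\min}^2)$, all sub-optimal arms are eliminated on this event, and $H_w/\varepsilon\le\frac3m\sum_{i\in V}1/\Delta_i$. Otherwise $(\log T)/m=O(\log(eK/\Delta_{\min}))$, and the bound $w_k\le k+2$ absorbs $H_w\log T/\varepsilon$ into the additive term. The same bound handles the exceptional event, because $T_0^{-2}(\log T)/m=O(1)$. $\square$

**Proof of Theorem 3.3.** Draw $h=\lfloor(\log T)^{1/4}\rfloor$ arms and pull each $h$ times. Consider those whose empirical gap $\hat\Delta$ exceeds $2h^{-1/3}$. Let $\delta_j$ be proportional to the sum of $1/\hat\Delta$ over those of estimated scale $j$, or arbitrary if there are no such arms. Use (1) for every arm.

Fix the instance. With probability tending to one, the sample contains an optimal arm and all empirical means are accurate to $h^{-1/3}$. The frequency of each scale is also within a factor of two of its mass.

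For large $h$, the arms considered are then exactly the sub-optimal ones, and their gaps are estimated within a factor of two. So for each $k$ with $H_k>0$, some $j$ with $|j-k|\le1$ has $\delta_j=\Omega(H_k/H)$. This gives $H_w=O(H_{\rm ent})$. On the exceptional event $H_w$ stays bounded, since $w_k\le k+2$.

Finally, let $\bar k$ be the largest scale. Gibbs' inequality with the sub-probability vector $(2^{k-\bar k-1})_{k\le\bar k}$, together with $H_k\le2^{k+1}$, gives
$$H_{\rm ent}\le\sum_{k\le\bar k}2^{k+1}(\bar k-k+2)=O(1/\Delta_{\min}).\qquad\square$$

## Appendix B. Proof of Theorem 3.4

We use the Bretagnolle–Huber inequality: $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12\exp(-\mathrm{KL}(\mathbb P,\mathbb P'))$ for every event $E$. Let $N_a$ be the number of pulls of arm $a$.

### B.1 Finitely Many Arms

Take any $M\subseteq V$ with $|M|=m$. Change the means of its arms to $\mu^\star-\min\{\Delta_{\min},1/8\}$, so that the new instance has $m$ optimal arms. The event $\{\sum_{i\in M}N_i>T/2\}$ has probability $O(T^{-1/2})$ in the original instance. Its complement has probability $O(T^{-1/2})$ in the new one.

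The chain rule for relative entropy now gives $\sum_{i\in M}\Delta_i^2\,\mathbb EN_i\ge c\log T$ for all large $T$. Hence at most $m-1$ arms of $V$ have $\Delta_i^2\,\mathbb EN_i<(c/m)\log T$. Summing $\Delta_i\,\mathbb EN_i$ over the others proves (a). $\square$

### B.2 Infinitely Many Arms

We may assume the limit inferior is finite and work along a subsequence attaining it. Let $\lambda$ be the law of the means, and number the arms by their first pull.

Let $\mathbb P_{a,\theta}$ be the law of the interaction when arm $a$ has mean $\theta$ and the other means are drawn from $\lambda$. Define a finite measure on the positive integers by $M_\theta(B)=\sum_a\mathbb P_{a,\theta}(N_a\in B)$, and write $M_\star=M_{\mu^\star}$. With $\Delta_\theta=\theta-\mu^\star$,
$$\mathrm{Reg}^T=\int\Delta_\theta\Big(\int N\,dM_\theta\Big)d\lambda(\theta).\tag{8}$$
The total mass $Z$ of $M_\theta$ is the expected number of arms pulled, and does not depend on $\theta$. By (8), $Z=O(\log T)$.

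**Many optimal arms are pulled for a long time.** Put $\zeta=\log T/(16\varepsilon)$. We claim that for each fixed $j$ and all large $T$,
$$M_\star(N>j)\ge\zeta.\tag{9}$$
Form $\lambda'$ by moving mass $\varepsilon$ from $\mu^\star$ to $\mu^\star-\eta$, for a small fixed $\eta>0$. Consider the event that the total observed loss is below $(\mu^\star-\eta/2)T$. By Azuma's inequality, its probability is exponentially small under $\lambda$. Under $\lambda'$, the regret assumption and Markov's and Azuma's inequalities give it probability $1-O(T^{-1/2})$. Thus
$$\mathrm{KL}(\mathbb P_\lambda,\mathbb P_{\lambda'})\ge(\tfrac12-o(1))\log T .$$

The likelihood ratio $d\mathbb P_{\lambda'}/d\mathbb P_\lambda$ equals $\prod_a(1+\xi_a)$, where
$$\xi_a=\varepsilon\,\frac{d\mathbb P_{a,\mu^\star-\eta}-d\mathbb P_{a,\mu^\star}}{d\mathbb P_\lambda}.$$
Since $\lambda(\{\mu^\star\})\ge2\varepsilon$, we have $\xi_a\ge-1/2$, so $-\log(1+\xi_a)\le2|\xi_a|$. Also $d\mathbb P_{a,\mu^\star-\eta}/d\mathbb P_{a,\mu^\star}\ge1-4\eta N_a$. Therefore
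$$\mathrm{KL}(\mathbb P_\lambda,\mathbb P_{\lambda'})\le2\varepsilon\sum_a\|\mathbb P_{a,\mu^\star-\eta}-\mathbb P_{a,\mu^\star}\|_1\le4\varepsilon\big(4\eta jZ+M_\star(N>j)\big).$$
Choosing $\eta$ so that $16\varepsilon\eta jZ\le\frac18\log T$ proves (9).

**Change of measure.** Let $\psi(x,y)=x\log(x/y)-x+y$. This function is subadditive, is at least $(\sqrt x-\sqrt y)^2$, and on $[0,1]^2$ is at most the binary relative entropy. For $\theta,\theta'\in[\frac14,\frac34]$, data processing and the chain rule give
$$\psi(M_\theta(B),M_{\theta'}(B))\le6(\theta-\theta')^2\int N\,dM_\theta.\tag{10}$$
For $B=\{N>j\}$, we can stop just before pull $j+1$ of the arm. This yields
$$M_{\theta'}(N>j)\le2M_\theta(N>j)+12(\theta-\theta')^2\int\min\{N,j\}\,dM_\theta.\tag{11}$$
For a sub-optimal mean $\theta$, put $\alpha_\theta=\zeta^{-1}\Delta_\theta^2\int N\,dM_\theta$. Applying (9), (11) and Markov's inequality with $j=\lceil\Delta_\theta^{-2}\rceil$ shows that $\alpha_\theta\ge1/14$.

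**Few scales are cheap.** We show that for every $A\ge1$, at most $e^{60A}$ scales contain a mean with $\alpha_\theta\le A$. We may assume that $A$ is at most the number of scales. Then all uses of (9) below involve values of $j$ bounded independently of $T$.

Take such means $\theta_1,\dots,\theta_r$ whose gaps satisfy $\Delta_{l+1}\le\Delta_l/(64A)$. Write $M_l=M_{\theta_l}$ and $j_l=\lceil8A/\Delta_l^2\rceil$. Markov's inequality gives $M_l(N>j_l)\le\zeta/8$.

By (11), $M_{l+1}(N>j)\le2M_l(N>j)+12A\zeta$ for every $j$. Summing over $0\le j<j_l$ gives
$$\int\min\{N,j_l\}\,dM_{l+1}\le110A^2\zeta/\Delta_l^2 .$$
Now (9) and (11), with $\theta=\theta_{l+1}$ and $\theta'=\mu^\star$, give $M_{l+1}(N>j_l)\ge\zeta/4$. Hence $M_{l+1}(j_l<N\le j_{l+1})\ge\zeta/8$, and (10) implies
$$M_\star(j_l<N\le j_{l+1})\ge e^{-49A}\zeta/8 .$$
These windows are disjoint, while $M_\star(N>j_1)\le13A\zeta$ by (11). So $r\le1+104Ae^{49A}$. Selecting every $(\lceil\log_2(64A)\rceil+1)$-th qualifying scale produces such a sequence of means, which proves the count.

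**Conclusion.** Rank the scales by their infimum of $\alpha_\theta$, and let $l_k$ be the rank of scale $k$. The count and the bound $\alpha_\theta\ge1/14$ show that this infimum is $\Omega(\log(el_k))$. By (8),
$$\mathrm{Reg}^T=\Omega\Big(\zeta\sum_kH_k\log(el_k)\Big).$$
Gibbs' inequality with the sub-probability vector $(1/(2l_k^2))_k$ gives $H_{\rm ent}\le\sum_kH_k\log(2el_k^2)$. This proves (b). $\square$

## Appendix C. Supplementary Lemmas

### C.1 Proof of Lemma 4.1

The budgets satisfy
$$2\sqrt{n\tau}\le b_i\le\tau,\qquad\sum_i\tau/b_i^2\le1,\qquad\sum_i\tau/b_i\le3\sqrt{n\tau}.$$
In particular, there are at most $\tau$ arms. Replace each comparator arm by the corresponding vertex $u$ of the clipped simplex. This changes the total regret and the total added bias by $O(1)$.

Let $\mathcal D$ be the Bregman divergence and $g^t\ge0$ the vector used in the update. Since each $\phi_i''$ is decreasing, the one-step inequality for mirror descent gives
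$$\langle p^t-u,g^t\rangle\le\mathcal D(u,p^t)-\mathcal D(u,p^{t+1})+\frac12\sum_i\frac{(g_i^t)^2}{\phi_i''(p_i^t)} .$$
The conditional second moment of $g_i^t$ is at most $4/p_i^t$. The last term therefore has conditional mean at most
$$2\sum_i\Big(\sqrt{p_i^t/\tau}+\frac1{b_i}\Big)\le\sum_i\Big(\frac{p_i^tb_i}\tau+\frac3{b_i}\Big).$$
The first part cancels the learner's added bias. The second part and the comparator's bias sum to $O(b)$ over all rounds.

It remains to bound the divergences. Since $\phi_i''(x)\le\sqrt\tau x^{-3/2}$, the initial divergence is at most $2b+2\sum_i\sqrt{\tau p_i^1}=O(b)$. Since $\phi_i''(x)\le b_i/x$, the derivative $\phi_i'$ varies by at most $2b_i\log\tau$ on the domain. A switch changes two coordinates of $u$, so it increases $\mathcal D(u,p^t)$ by at most $4b\log\tau$. Telescoping and optional stopping finish the proof. $\square$

### C.2 Regret of UCB

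**Lemma C.1.** *In the stochastic setting, $\mathbb E\sum_{t\le T_1}\Delta(r^t)=O(nJH_w+1)$.*

*Proof.* UCB owns each round with probability at least $1/2$, so it suffices to bound its regret on its own rounds. Represent the observations of the pool arms by independent sample streams.

By Hoeffding's maximal inequality, the index of an optimal arm exceeds $\mu^\star$ for some $N\in(4^{k-1},4^k]$ with probability at most $e^{-2w_k}$. These probabilities sum to at most $1/e$. Except with probability $(1-\varepsilon/2)^{nJ}\le T^{-2}$, some pool arm therefore has index at most $\mu^\star$ at all times.

On that event, a sub-optimal arm $a$ is never pulled again once its index exceeds $\mu^\star$. Write $\Delta=\Delta(a)$. For $N\ge\Delta^{-2}$, admissibility gives
$$w_{\lceil\log_4N\rceil}\le w_{k(a)}+\log_4(N\Delta^2)+2 .$$
So the confidence width is below $\Delta/2$ once $N$ exceeds a constant multiple of $w_{k(a)}/\Delta^2$. For such $N$, the index is at most $\mu^\star$ with probability at most $e^{-N\Delta^2/2}$.

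The index thus first exceeds $\mu^\star$ after $O(w_{k(a)}/\Delta^2)$ observations in expectation. Multiplying by $\Delta$ and summing over the $nJ$ pool arms proves the lemma. $\square$
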